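# Name Your Prices in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trader in one security can promise a large payoff whenever its price swings widely enough. We ask how much of such a promise survives if all buying and selling prices must be fixed before trading starts. For promises about one trade, the worst-case loss is exactly a factor $1/(1-e^{-1/e})\approx3.249$. For arbitrary promises about $k$ trades, the loss is at most $18^k$ and can exceed $3.248^k$. We also characterise the achievable guarantees for iterated trading by prefix codes, up to a bounded number of bits per trade, and obtain a single strategy that is universal to this accuracy.

*Keywords:* Online investment, worst-case analysis, upcrossings, mixture strategies

## 1. Introduction

An investor who trades according to Figure 1 may react to everything that has happened so far. Suppose she gives up this freedom. Before the market opens she divides her money over many accounts and attaches to each a list of orders: buy at $a_1$, sell at $b_1$, buy again at $a_2$, and so on. No money ever moves between the accounts. We call such a strategy *static*.

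> Start with price $\omega_0=1$ and capital $K_0=1$. In round $t=1,2,\dots$
> - Investor chooses a position $S_t\in\mathbb R$.
> - Market chooses a price $\omega_t\ge0$. A price of zero stays zero.
> - The capital becomes $K_t=K_{t-1}+S_t(\omega_t-\omega_{t-1})$.
>
> **Figure 1:** The trading game

Koolen and Vovk (2014) discovered that static strategies can be wasteful. They exhibit one whose guarantee an adaptive trader achieves with $11/12$ of the capital. Their example raises three questions:

1. How large can the waste be? Is it bounded at all?
2. How does it grow with the number of trades?
3. Can static strategies tell us which guarantees for many trades are achievable?

We answer the first question exactly, and the other two up to a constant factor per trade.

### 1.1. Related Work

#### 1.1.1. One trade

Dawid et al. (2011) showed that, for guarantees expressed in the maximum price, nothing is lost by fixing the selling prices in advance. Koolen and Vovk (2014) treat guarantees expressed in an *upcrossing* $[a,b]$, that is, a price at most $a$ followed by a price at least $b$.

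Let $D=\{(a,b)\mid0<a\le1,\ b\ge a\}$. A *one-trade guarantee* is an upper semi-continuous function $G:D\to[0,\infty)$ that is decreasing in $a$ and increasing in $b$, both in the weak sense. A strategy *witnesses* $G$ if $K_t\ge G(a,b)$ whenever $[a,b]$ has been upcrossed by time $t$.

**Theorem 1** (Koolen and Vovk, 2014). *A one-trade guarantee $G$ can be witnessed from unit capital iff*

$$\int_0^\infty\bigl(1-e^{-\lambda_h}\bigr)\,\mathrm dh\le1,\qquad\text{where}\quad\lambda_h:=\int_{G(a,b)\ge h}\frac{\mathrm da\,\mathrm db}{(b-a)^2}.\tag{1}$$

#### 1.1.2. Many trades

Mixtures over sequences of price thresholds were proposed by Koolen and De Rooij (2013). They bound the payoff in terms of the price path or a simplified version of it. Koolen and Vovk (2014) list the analysis of general guarantees for iterated trading as future work. We know of no earlier bound on the loss of static strategies against arbitrary upcrossing guarantees, even for one trade.

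#### 1.1.3. Covers and spread measures

We borrow a method from the theory of random subsets. There, linear programming duality turns the absence of a cheap cover into a *spread* measure (Talagrand, 2010), to which one applies a second-moment calculation. See Frankston et al. (2021, Proposition 1.5 and Lemma 4.1 of the arXiv version). That calculation rests on the independence of the elements of the random set. Our main technical step, Lemma 12, supplies a substitute for price paths. We also use the greedy covering rule of Bar-Yehuda and Even (1981).

### 1.2. The source of the loss

Here is an informal calculation, made rigorous in Section 6.2. Fix a large $\rho$, and promise one dollar if the price ever rises by a factor $\rho$ from a low in $[e^{-L},1]$. By Theorem 1, an adaptive trader needs about $1-e^{-L/\rho}$ dollars.

A static trader must allow for not knowing the low. An account that settles for the ratio $\rho e^{-s}$ catches a range of lows of logarithmic length $s$, and needs capital $e^s/\rho$. Catching all lows thus costs about $Le^s/(s\rho)$, which is at best $eL/\rho$. Alternatively she can keep one dollar in cash. At $L=\rho/e$ the two options cost the same, and she overpays by the factor

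$$\kappa:=\frac1{1-e^{-1/e}}=3.2488\ldots$$

Playing this game $k$ times in succession gives $\kappa^k$.

An upper bound for $k$ trades cannot be obtained by such repetition. A general guarantee may couple all $2k$ prices, and the cheapest way to meet it may skip some trades and merge others.

### 1.3. Overview of results

Let $z=(a_1,b_1,\dots,a_k,b_k)$ be a list of positive numbers. It has $|z|:=k$ *trades* and *return* $R(z):=\prod_i b_i/a_i$. A price sequence *completes* $z$ if there are times $s_1\le t_1\le\dots\le s_k\le t_k$ with $\omega_{s_i}\le a_i$ and $\omega_{t_i}\ge b_i$. We call $z$ a *zigzag* if

$$1\ge a_1<b_1>a_2<b_2>\dots<b_k.$$

This includes the empty zigzag $\varnothing$, which has return 1 and is always completed. A zigzag is *dyadic* if its entries are integer powers of two. We write $y\preceq z$ if every price sequence that completes $z$ also completes $y$.

An *adjuster* is a function $G$ from zigzags to $[0,\infty)$ that some strategy witnesses from unit capital. This means that $K_t\ge G(z)$ whenever $\omega_0,\dots,\omega_t$ completes $z$. Taking $z=\varnothing$ shows that the capital is never negative. We impose no regularity on $G$.

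The *threshold strategy* $S_y$ works through the zigzag $y$ in order. It invests everything when the price is at or below its next buying level, and sells everything when the price is at or above its next selling level. At price zero it stops trading. In particular, $S_\varnothing$ holds cash. A *static strategy* is a mixture $S_Q=\int S_y\,Q(\mathrm dy)$, where $Q$ is a probability measure on zigzags. It witnesses

$$G_Q(z):=\int_{y\preceq z}R(y)\,Q(\mathrm dy).$$

We also allow $Q$ to have mass below one, with the remainder left unused.

**Theorem 2** (One trade). *Every one-trade guarantee $G$ satisfying (1) is witnessed by a static strategy from initial capital*

$$\int_0^\infty\min\{1,e\lambda_h\}\,\mathrm dh\ \le\ \kappa.\tag{2}$$

*No constant smaller than $\kappa$ suffices for all such $G$.*

Our main result concerns all numbers of trades simultaneously.

**Theorem 3** (Many trades). *For every adjuster $G$ there is a probability distribution $Q$ on dyadic zigzags such that*

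$$G(z)\le18^{|z|}\,G_Q(z)\qquad\text{for all zigzags }z.\tag{3}$$

*Conversely, for every $k\ge1$ and $0<c<\kappa$ there is an adjuster $G$ such that, for every $Q$, some $z$ with $k$ trades has $G(z)>c^kG_Q(z)$.*

So adaptivity is never worth more than $4.17$ bits per trade, and is sometimes worth more than $1.69$. With a larger constant, a single account suffices to honour each promise.

**Theorem 4** (Coding). *For every adjuster $G$ there are weights $Q(y)\ge0$ on the dyadic zigzags, with sum at most one, such that*

$$G(z)\le40^{|z|+1}\max_{y\preceq z}Q(y)R(y)\qquad\text{for all zigzags }z.\tag{4}$$

*Conversely, for any such weights the maximum in (4) is an adjuster.*

Read $-\log_2Q(y)$ as a code length. Then every achievable guarantee is dominated, up to $O(|z|+1)$ bits, by one of the following form: simplify the price path, collect the log-return of the simplification, and pay for describing it.

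### 1.4. Outline

Section 2 turns the design of static strategies into a covering problem. In Section 3 we state a probability bound and deduce (3) and Theorem 4 from it. Section 4 gives examples. The probability bound is proved in Section 5, and the statements involving $\kappa$ in Section 6. Section 7 concludes.

## 2. Reduction to Covering

We first make the order $\preceq$ explicit. A price sequence *traces* $z=(a_1,b_1,\dots,a_k,b_k)$ if it moves strictly monotonically from 1 to $a_1$, from there to $b_1$, and so on, and strictly decreases after $b_k$. The first leg is empty if $a_1=1$.

**Fact 5.** *Let $y=(\alpha_1,\beta_1,\dots,\alpha_j,\beta_j)$ be a zigzag, and let the finite sequence $\omega$ trace $z$. The following are equivalent:*

1. *$y\preceq z$;*
2. *$\omega$ completes $y$;*
3. *there are indices $p_1\le q_1<p_2\le\dots<p_j\le q_j$ with $a_{p_l}\le\alpha_l$ and $b_{q_l}\ge\beta_l$ for all $l$.*

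*Proof.* Only the implication from 2 to 3 needs an argument. The completion times $s_1<t_1<\dots<t_j$ are distinct because $y$ is a zigzag. Let $t_0=0$ and let $s_{j+1}$ be the final time. Working from left to right, move each $s_l$ to a minimiser of $\omega$ on $[t_{l-1},t_l]$, and each $t_l$ to a maximiser on $[s_l,s_{l+1}]$. The required inequalities are preserved, and each time is now a turning point of $\omega$ of the right kind. □

Next we check that $G_Q$ does not understate what $S_Q$ achieves.

**Fact 6.** *$G_Q(z)$ is the infimum of the final capital of $S_Q$ over all price sequences that complete $z$.*

*Proof.* The capital is at least $G_Q(z)$. For the reverse, trace $z$ and then descend to a small $\epsilon$, in steps that change the price by a factor at most $1+\epsilon$. Then drop to zero.

If $y\preceq z$, then $S_y$ ends with at most $(1+\epsilon)^{2|z|}R(y)$. Otherwise $y$ is not completed, by Fact 5. In that case $S_y$ is invested during the final drop and ends with nothing, unless $y$ has a buying level below $\epsilon$. The $Q$-mass of these exceptional $y$ tends to zero with $\epsilon$. None of them earns more than $R(z)$, the product of all upward moves. Let $\epsilon\to0$. □

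We now attach to each zigzag a small family of dyadic zigzags below it. This takes three operations.

*Rounding.* Let $\hat z$ be obtained from $z$ by rounding buying levels down and selling levels up to powers of two. It is a dyadic zigzag, and $z\preceq\hat z$.

*Selecting.* Let $x=(a_1,b_1,\dots,a_k,b_k)$ be a dyadic zigzag and $J=\{p_1<\dots<p_j\}\subseteq\{1,\dots,k\}$. With $p_{j+1}:=k+1$, define the list

$$x_J:=(\alpha_1,\beta_1,\dots,\alpha_j,\beta_j),\qquad\alpha_l:=a_{p_l},\quad\beta_l:=\max_{p_l\le i<p_{l+1}}b_i.$$

*Shrinking.* Given a list $u$, double its buying levels and halve its selling levels. Then apply the following repairs, in some fixed order, until none applies:

- If the first entry exceeds 1, lower it to 1.
- If a buying level is at least as high as an adjacent selling level, delete both.

The result is a zigzag, which we denote by $u^-$.

The *sketches* of a dyadic zigzag $x$ are the members of

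$$\mathcal S(x):=\bigl\{(x_J)^-\bigm|J\subseteq\{1,\dots,|x|\}\bigr\}.$$

They are dyadic, there are at most $2^{|x|}$ of them, and $\varnothing$ is one of them.

**Fact 7.** *We have $R((x_J)^-)\ge4^{-|J|}R(x_J)$. Moreover, $y\preceq z$ for every $y\in\mathcal S(\hat z)$.*

*Proof.* Doubling and halving divides the return by $4^{|J|}$, and no repair decreases it. Rounding changes each entry by a factor less than two. So a sequence that completes $z$ also completes the doubled and halved version of $\hat z_J$. The repairs preserve completion, the first one because $\omega_0=1$. □

## 3. Characterisation of Adjusters

Let Market play the random walk $W$ that starts at 1 and in each round doubles with probability $1/3$ and halves with probability $2/3$. It is a martingale, and it tends to zero almost surely.

Call a finitely supported measure $\mu$ on dyadic zigzags *spread* if

$$\mu\{x\mid y\in\mathcal S(x)\}\le1/R(y)\qquad\text{for every dyadic zigzag }y.\tag{5}$$

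Restrictions of spread measures are spread. The following bound is proved in Section 5.

**Theorem 8.** *If $\mu$ is spread, then*

$$\mathbb P\bigl(W\text{ completes some }x\text{ with }\mu(x)>0\bigr)\ \ge\ \sum_x18^{-|x|}\mu(x).$$

Fix an adjuster $G$. Any strategy that witnesses $G$ also witnesses $z\mapsto\sup_{y\preceq z}G(y)$. So we may assume that $G$ is *monotone* with respect to $\preceq$, and in particular that $G(z)\le G(\hat z)$. Put

$$X:=\sup\{G(x)\mid x\text{ is dyadic and }W\text{ completes }x\}.$$

The supremum over the zigzags completed by time $t$ is at most $K_t$, which has expectation one. By monotone convergence,

$$\mathbb E X\le1.\tag{6}$$

*Proof of (3).* By Fact 7 it suffices to find $Q\ge0$ of mass at most one with

$$\sum_{y\in\mathcal S(x)}Q(y)R(y)\ge18^{-|x|}G(x)\qquad\text{for all dyadic }x.\tag{7}$$

Any missing mass can then be given to $\varnothing$. The set of all $Q\ge0$ of mass at most one is compact under pointwise convergence. Each constraint in (7) is closed, since it involves finitely many coordinates. So we need only satisfy the constraints for $x$ in an arbitrary finite set $A$.

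Minimising the mass of $Q$ subject to these constraints is a finite linear program, which is feasible because $\varnothing\in\mathcal S(x)$. By duality, its value is the maximum of $\sum_x18^{-|x|}\mu(x)G(x)$ over spread measures $\mu$ on $A$. Apply Theorem 8 to the restriction of $\mu$ to $\{G>h\}$ to get

$$\sum_x18^{-|x|}\mu(x)G(x)=\int_0^\infty\sum_{x:\,G(x)>h}18^{-|x|}\mu(x)\,\mathrm dh\le\int_0^\infty\mathbb P(X>h)\,\mathrm dh\le1.\qquad\square$$

*Proof of Theorem 4.* The converse holds because the maximum in (4) is at most $G_Q(z)$.

For the direct part, fix integers $k\ge0$ and $n\in\mathbb Z$. Start with $\mu=0$ and enumerate, without repetition, the dyadic $x$ with $|x|=k$ and $G(x)>2^n$. When $x$ appears, make $\mu(x)$ as large as (5) permits, which may be zero. After this step some sketch of $x$ is *tight*, meaning that it satisfies (5) with equality. Tight zigzags remain tight. Let $Y_{k,n}$ consist of all $y$ that ever become tight.

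At every stage the sum of $1/R(y)$ over the tight $y$ is at most $2^k\sum_x\mu(x)$, because each $x$ has at most $2^k$ sketches. Theorem 8 therefore gives

$$\sum_{y\in Y_{k,n}}\frac1{R(y)}\le36^k\,\mathbb P(X>2^n).$$

Define

$$Q(y):=\frac1{20\,R(y)}\sum_{k,n:\ y\in Y_{k,n}}40^{-k}2^n.\tag{8}$$

Since $\sum_n2^n\,\mathbb P(X>2^n)\le2\,\mathbb EX\le2$, the mass of $Q$ is at most $\frac2{20}\sum_k(36/40)^k=1$.

Finally, let $z$ have $k$ trades and $G(z)>0$. Choose $n$ with $2^n<G(\hat z)\le2^{n+1}$. Some sketch $y$ of $\hat z$ lies in $Y_{k,n}$. Then $y\preceq z$, and

$$Q(y)R(y)\ge\frac{2^n}{20\cdot40^{k}}\ge\frac{G(z)}{40^{k+1}}.\qquad\square$$

## 4. Example Adjusters

We look at three consequences before giving the remaining proofs.

### 4.1. Power adjusters

Koolen and Vovk (2014) recommend guarantees proportional to $(b-a)^p/a^q$ with $0\le q<p<1$. These have $\lambda_h=\gamma h^{-1/p}$ for a constant $\gamma$, and equality in (1) means $\gamma^p\,\Gamma(1-p)=1$. By (2), a static trader needs capital at most

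$$\frac{(e\gamma)^p}{1-p}=\frac{e^p}{\Gamma(2-p)}.$$

This is about $2.59$ for $p=0.9$, and it tends to $e$ as $p\to1$.

### 4.2. Adjusters expressed as regret bounds

The *regret* of $G$ on $x$ is $\log_2(R(x)/G(x))$. Any prefix code on the dyadic zigzags yields a static strategy whose regret is at most the code length. A literal converse is false: holding cash gives $G=1$, and $\sum_x1/R(x)$ diverges already for one trade.

A converse does hold wherever the promise needs all the trades. Call a dyadic $x$ *essential* if $G(x)>40^{|x|+1}R(y)$ for every $y\preceq x$ with fewer trades.

**Corollary 9** (Kraft inequality). *Every adjuster satisfies*

$$\sum_{x\text{ essential}}160^{-|x|}\,\frac{G(x)}{R(x)}\le40.$$

*Proof.* For essential $x$, a maximiser $y$ in (4) has $|y|=|x|$, since $Q(y)\le1$. By Fact 5, $x$ then arises from $y$ by moving each entry outwards by a factor $2^i$ with $i\ge0$. For fixed $y$, the sum of $R(y)/R(x)$ over all such $x$ is at most $4^{|y|}$. Now divide (4) by $160^{|x|}R(x)$ and sum over $x$. □

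Thus on essential zigzags the regret of any strategy, increased by $8|x|+6$ and rounded up, is the length function of a prefix code.

### 4.3. A universal adjuster

Let $H(y)$ be the prefix Kolmogorov complexity of the dyadic zigzag $y$, and put

$$U(z):=\max_{y\preceq z}2^{-H(y)}R(y).$$

The static strategy with weights $2^{-H(y)}$ witnesses $U$.

**Corollary 10.** *Let $G$ be a monotone adjuster that is lower semicomputable on dyadic zigzags. There is a constant $c_G$ such that $G(z)\le c_G\,40^{|z|}\,U(z)$ for all $z$.*

*Proof.* The enumerations in the proof of Theorem 4 can be carried out effectively, uniformly in $k$ and $n$. The greedy rule uses only rational arithmetic. So the weights (8) are lower semicomputable. By the coding theorem of Levin (1974), nonnegative lower semicomputable weights with sum at most one are bounded by a constant times $2^{-H(y)}$. Substitute this bound in (4). □

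## 5. Proof of Theorem 8

### 5.1. Intuitive picture

We would like to count the completed zigzags and apply the second moment method. But completions come in clusters, since one large rise completes every trade that fits inside it. We therefore count a zigzag only when it is perfectly timed, buying at the bottom of each fall and selling at the top of each rise.

Perfect timing costs only a constant factor in probability per trade. In return, the transactions of two perfectly timed traders can interleave in only one way. Their correlation is then governed by the transactions they share, and these are what the spread condition controls.

### 5.2. One trader

Write a dyadic zigzag as $x=(x_1,\dots,x_{2k})$. Against $W$, the strategy $S_x$ makes its transactions at the times

$$\tau_i:=\inf\{t\ge\tau_{i-1}\mid W_t=x_i\},\qquad\tau_0:=0.$$

Set $\tau_{2k+1}:=\infty$ and $x_{2k+1}:=0$. Let $E_x$ be the event that $\tau_{2k}<\infty$ and that, for $1\le i\le2k$ and $\tau_i\le t<\tau_{i+1}$,

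$$W_t\ge x_i\ \text{ if }i\text{ is odd},\qquad W_t\le x_i\ \text{ if }i\text{ is even}.\tag{9}$$

On $E_x$ the walk completes $x$. The event $E_\varnothing$ is certain.

**Lemma 11.** *Let $\theta(v,v'):=\bigl(2-\min\{v,v'\}/\max\{v,v'\}\bigr)^{-1}$. Then*

$$\mathbb P(E_x)=\frac1{R(x)}\prod_{i=1}^{2k}\theta(x_i,x_{i+1}),\tag{10}$$

*and every factor $\theta(x_i,x_{i+1})$ lies in $[1/2,2/3]$.*

*Proof.* The walk reaches $x_1\le1$ almost surely. Let $a<b$ be powers of two. By optional stopping, the walk started at $a$ reaches $b$ before $a/2$ with probability

$$\frac{a-a/2}{b-a/2}=\frac ab\,\theta(a,b).$$

Started at $b$, it reaches $a$ before $2b$ with probability $b/(2b-a)=\theta(b,a)$. It never reaches $2b$ with probability $1/2=\theta(b,0)$. The strong Markov property now gives (10). The bounds on $\theta$ hold because the smaller of two consecutive levels is at most half the larger. □

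### 5.3. Two traders

**Lemma 12.** *Let $x$ and $x'$ be dyadic zigzags with $k$ and $k'$ trades. There are index sets $J$ and $J'$, of a common size $j$, such that $x_J=x'_{J'}$ and*

$$\frac{\mathbb P(E_x\cap E_{x'})}{\mathbb P(E_x)\,\mathbb P(E_{x'})}\le4^{j}\Bigl(\frac43\Bigr)^{k+k'-2j}R(x_J).\tag{11}$$

*Proof.* If the intersection is empty, take $J$ and $J'$ empty. Otherwise fix a path in it and run both threshold strategies, which we call traders $x$ and $x'$. A transaction is *joint* if both traders make it at the same time, and *private* otherwise.

*Step 1: the order of the transactions is forced.* Suppose both traders are in cash, as they are initially. Let them be waiting to buy at $a$ and $a'$, where a trader who has finished waits for level 0.

- If $a=a'=0$, nothing more happens.
- If $a=a'>0$, the next transaction is a joint purchase.
- If $a>a'$, then $x$ buys privately. By (9) the price stays at least $a>a'$ until $x$ sells. So this private sale is the next transaction, and both traders are in cash again.

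Now suppose both are invested, waiting to sell at $b$ and $b'$.

- If $b=b'$, the next transaction is a joint sale.
- If $b<b'$, then $x$ sells privately. By (9) the price stays at most $b<b'$ for as long as $x$ is in cash. Since $x'$ does eventually sell, $x$ must buy again. This private purchase is the next transaction, and both traders are invested again.

The remaining cases are symmetric. These rules refer only to $x$ and $x'$. Hence the sequence of transactions and their owners is the same for every path in $E_x\cap E_{x'}$. Private transactions come in consecutive pairs with a common owner. Joint transactions, if there are any, alternate from an initial purchase to a final sale.

Let $m$ list the levels of all transactions, counting each joint transaction once. Let $u$ list the levels of the joint transactions, and let $j=|u|$. Purchases and sales alternate in $m$ as well. Counting the levels on both sides gives

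$$R(m)R(u)=R(x)R(x').\tag{12}$$

*Step 2: $m$ is a zigzag and $E_x\cap E_{x'}\subseteq E_m$.* Consider a purchase in $m$ at time $\tau$ and level $v$, followed in $m$ by a sale at time $\tau'$ and level $v'$. The buyer remains invested at least until $\tau'$, so $W\ge v$ on $[\tau,\tau')$. The seller is waiting for $v'$ throughout that interval, so $W<v'$ there. Thus $v<v'$, the time $\tau'$ is the first visit to $v'$ after $\tau$, and (9) holds on this leg.

The argument for a sale followed by a purchase is symmetric. The first transaction takes place at the first visit to its level, which is at most 1. After the last transaction, (9) holds because it holds for that transaction's owner.

*Step 3: the joint transactions form a selection.* Let $J$ index the purchases of $x$ that are joint. We claim that $u=x_J$. We must show that the level $\beta$ of each joint sale is the highest selling level between the preceding joint purchase and the next joint purchase, or the end if there is none.

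Before the joint sale, look at the moments when both traders are invested. Only the lower of the two pending selling levels can be executed privately and replaced. So the higher one never decreases, and it ends at $\beta$. All these private sales are therefore below $\beta$.

After the joint sale, each private sale occurs while the other trader is in cash. By (9) its level is at most that of the other trader's latest sale. By induction it is at most $\beta$.

This proves $u=x_J$. By symmetry, $u=x'_{J'}$ for some $J'$.

*Step 4: comparing the probabilities.* By Step 2, the left side of (11) is at most $\mathbb P(E_m)/(\mathbb P(E_x)\mathbb P(E_{x'}))$. Substitute (10). By (12) the returns contribute $R(u)$. Assign each factor $\theta(v,v')$ to the transaction at its first level $v$.

- Each of the $2j$ joint transactions has one factor in the numerator and two in the denominator. Its successor in $m$ is also its successor in $x$ or in $x'$, where a final transaction has successor 0. So the numerator cancels, and the contribution is at most 2.
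- The first transaction of a private pair has the same successor in $m$ as in its owner's zigzag. It contributes 1.
- The second transaction of a private pair contributes at most $(2/3)/(1/2)=4/3$.

There are $(k-j)+(k'-j)$ private pairs, and (11) follows. □

### 5.4. The second moment

Let $\mu\ne0$ be spread. Put $w(x):=18^{-|x|}\mu(x)$ and

$$N:=\sum_xw(x)\frac{\mathbf 1_{E_x}}{\mathbb P(E_x)},\qquad\text{so that}\qquad\mathbb EN=\sum_xw(x).$$

Write $r(x,x')$ for the left side of (11). By symmetry,

$$\mathbb EN^2=\sum_xw(x)\sum_{x':\,|x'|\ge|x|}\bigl(1+\mathbf 1_{\{|x'|>|x|\}}\bigr)\,18^{-|x'|}\mu(x')\,r(x,x').\tag{13}$$

Fix $x$ with $k$ trades. For all $k'\ge k$ we have

$$\bigl(1+\mathbf 1_{\{k'>k\}}\bigr)\,18^{-k'}(4/3)^{k'}\le18^{-k}(4/3)^k.$$

Group the $x'$ according to the set $J$ provided by Lemma 12. Every $x'$ in the group of $J$ has $(x_J)^-$ as a sketch. By (5) and Fact 7, this group has $\mu$-mass at most $4^{|J|}/R(x_J)$. By (11), the inner sum in (13) is therefore at most

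$$18^{-k}\sum_{J\subseteq\{1,\dots,k\}}16^{|J|}\Bigl(\frac{16}9\Bigr)^{k-|J|}=\Bigl(\frac{16+16/9}{18}\Bigr)^k\le1.$$

Hence $\mathbb EN^2\le\mathbb EN$. The Cauchy–Schwarz inequality gives

$$\mathbb P(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\sum_x18^{-|x|}\mu(x).$$

When $N>0$, the walk completes some $x$ with $\mu(x)>0$. This proves Theorem 8. □

## 6. Proof of Theorem 2

We first construct the static strategy. We then prove the converse part of Theorem 3, whose case $k=1$ shows that $\kappa$ is optimal.

### 6.1. Upper bound from Investor strategy

Let $G$ be a one-trade guarantee satisfying (1). For $h>0$ and $0<s\le1$ put

$$f_h(s):=\inf\{b\ge s\mid G(s,b)\ge h\},$$

with $\inf\emptyset=\infty$. This function is jointly measurable and increasing in $s$, and

$$\lambda_h=\int_0^1\frac{\mathrm ds}{f_h(s)-s}\ge\int_0^1\frac{\mathrm ds}{f_h(s)}.\tag{14}$$

We finance each layer $\mathrm dh$ of the payoff separately. If $\lambda_h\ge1/e$, keep $\mathrm dh$ in cash.

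If $\lambda_h<1/e$, then $f_h(s)>es$ for all $s$, since (14) gives $\lambda_h\ge s/f_h(s)$. For each $s$ with $f_h(s)<\infty$, assign to the zigzag

$$y_{s,h}:=\bigl(\min\{es,1\},\,f_h(s)\bigr)\qquad\text{the capital}\qquad\frac{\mathrm ds\,\mathrm dh}{s\,R(y_{s,h})}\le\frac{e\,\mathrm ds\,\mathrm dh}{f_h(s)}.$$

By (14) the layer costs at most $e\lambda_h\,\mathrm dh$. Suppose that $[a,b]$ is upcrossed and $G(a,b)\ge h$. For $s\in[a/e,a]$ we have $a\le\min\{es,1\}$ and $f_h(s)\le b$, so $y_{s,h}$ is completed. Together these accounts hold at least $\mathrm dh\int_{a/e}^a\mathrm ds/s=\mathrm dh$.

Integrating over $h\le G(a,b)$ shows that the strategy witnesses $G$, at a cost of at most $\int_0^\infty\min\{1,e\lambda_h\}\,\mathrm dh$. Finally,

$$\min\{1,e\lambda\}\le\kappa\,(1-e^{-\lambda})\qquad\text{for all }\lambda\in[0,\infty],$$

because the right side is concave and increasing, and the two sides agree at $0$ and at $1/e$. Together with (1), this gives (2).

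### 6.2. Lower bound from Market strategy

Fix $k\ge1$ and $0<c<\kappa$. For $\rho>1$ put $L:=\rho/e$, and for $0<d\le1$ let

$$I(d):=\bigl\{(a,b)\bigm|0<a\le d,\ b\ge\rho\max\{a,de^{-L}\}\bigr\}.$$

Regardless of $d$,

$$\lambda:=\int_{I(d)}\frac{\mathrm da\,\mathrm db}{(b-a)^2}=\frac L{\rho-1}+\ln\frac\rho{\rho-1}.$$

This tends to $1/e$ as $\rho\to\infty$. Choose $\rho$ so that $g:=1/(1-e^{-\lambda})>c$. By Theorem 1, the one-trade guarantee $g\mathbf 1_{I(d)}$ can be witnessed from unit capital.

Put $d_1:=1$, $d_{i+1}:=d_ie^{-L}/(2\rho)$ and $A_i:=[d_ie^{-L},d_i]$. The *bands* $[d_ie^{-L},\rho d_i]$ are disjoint and descend with $i$. Define

$$Z:=\{(a_1,\rho a_1,\dots,a_k,\rho a_k)\mid a_i\in A_i\text{ for all }i\},\qquad G:=g^k\,\mathbf 1_Z.$$

*An adaptive trader can witness $G$.* Let $\sigma_0=0$. Let $\sigma_i$ be the first time by which the prices from $\sigma_{i-1}$ onwards have upcrossed $[a,\rho a]$ for some $a\in A_i$. Whenever $\sigma_{i-1}$ is finite, $\omega_{\sigma_{i-1}}\ge d_i$.

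Between $\sigma_{i-1}$ and $\sigma_i$, divide all prices by $\omega_{\sigma_{i-1}}$ and follow a strategy for $g\mathbf 1_{I(d_i/\omega_{\sigma_{i-1}})}$, scaled to the current capital. Stop trading at $\sigma_k$. The capital stays nonnegative, and each finished stage multiplies it by at least $g$.

If the prices complete a member of $Z$ at times $s_1\le t_1\le\dots\le t_k$, then $\sigma_i\le t_i$ by induction. So the capital is at least $g^k$ from time $t_k$ on.

*No static trader can guarantee more than 1 on all of $Z$.* Draw $z\in Z$ by choosing the $\ln a_i$ independently and uniformly from the intervals $\ln A_i$. Fix a zigzag $y=(\alpha_1,\beta_1,\dots,\alpha_j,\beta_j)$, and suppose that $y\preceq z$.

The indices in Fact 5 satisfy $a_{p_l}\le\alpha_l<\beta_l\le\rho a_{q_l}$. Since the bands descend, $p_l=q_l$, and $[\alpha_l,\beta_l]$ lies in band $p_l$. So the indices $p_l$ are distinct and are determined by $y$ alone, and $\beta_l/\rho\le a_{p_l}\le\alpha_l$ for each $l$. Independence and the inequality $\ln t\le t/e$ now give

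$$\mathbb P(y\preceq z)\le\prod_{l=1}^j\frac{\max\{0,\ln(\rho\alpha_l/\beta_l)\}}L\le\prod_{l=1}^j\frac{\alpha_l}{\beta_l}=\frac1{R(y)}.$$

By Fubini's theorem, $\mathbb E\,G_Q(z)\le1$ for every $Q$. Hence some $z\in Z$ has $G_Q(z)\le1$, whereas $G(z)=g^k>c^k$. This completes the proof of Theorem 3.

For $k=1$ we have $Z\subseteq I(1)$. By Fact 6, a static strategy therefore needs capital at least $g>c$ to witness the one-trade guarantee $g\mathbf 1_{I(1)}$, which satisfies (1). This completes the proof of Theorem 2. □

## 7. Discussion/Conclusion

Fixing all prices in advance costs a constant factor per trade in the worst case, however the guarantee couples the trades. The defect that Koolen and Vovk found in static strategies can accumulate from trade to trade, but it stays bounded as the swings become larger.

### 7.1. Applications

A nonnegative martingale that starts at 1 completes a zigzag $y$ with probability at most $1/R(y)$, as in the upcrossing inequality of Dubins (1962). To bound the probability of completing some member of a family of zigzags, one can cover the family by simpler zigzags and take a weighted union bound. Our proof of (3) used only (6). Applied to a multiple of the indicator of a family of zigzags with at most $k$ trades, it shows that the best such union bound is within a factor $18^k$ of the probability under $W$. So one fixed martingale is nearly extremal for all families.

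In hypothesis testing, the price is a likelihood ratio and the guarantee measures the evidence retained from several anomalous blocks of data. Theorem 3 says that an average of tests with preset thresholds is never more than $4.17$ bits per block short of such a guarantee.

### 7.2. Future work

We have not determined the best constant in (3), which lies between $\kappa$ and 18. In particular, we do not know whether the worst loss for two trades exceeds $\kappa^2$. It would also be useful to identify the guarantees for which a nearly optimal mixture can be run with little time and memory per round.
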